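\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbf{T}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{Mean Field Control Under Diagonal Dominance in $\ell_p$-Induced Norms: The Prices of Selfishness and Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask whether selfish control of many nonidentical agents stays socially optimal when the $\mathcal H_\infty$ norm is replaced by another $\ell_p$-induced norm. The $n$ agents are linear and decoupled, with scalar signals and uniformly bounded factors. The cost is the gain from the disturbances to the deviations from the population average. The Youla parameter has a bounded diagonal and is $\alpha$-column diagonal dominant, with $\alpha=o(n)$ bounded away from zero. We show that the worst-case asymptotic ratio of selfish to optimal cost is $1$ for $p=1$, the norm $c_p$ of the centering operator on $L_p[0,1]$ for $1<p<\infty$, and $3/2$ for $p=\infty$. The best decentralized controller is asymptotically within a factor $3/2$ of the optimum for every $p$. It is asymptotically optimal for all populations exactly when $p\in\{1,2\}$. For $p=\infty$ and $\alpha\to\infty$, we find the asymptotic optimal cost in closed form under a condition on the agents' delays and zeros.
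\end{abstract}

\section{Introduction}
A recurring conclusion of Mean Field (MF) control is that a large population can be run almost optimally without communication. This is well established for linear quadratic models~\cite{huang}. The loss caused by noncooperative equilibria has also been quantified for differential and MF games~\cite{basar,carmona}. We study an input-output version of the question, in which decoupled agents are charged for their deviations from the population average. An agent is \emph{selfish} if it ignores the average and minimizes the gain from its own disturbance to its own output.

For identical agents, Voulgaris and Elia~\cite{tac} showed that selfish control is optimal for every $n$ in the $\ell_1$-, $\ell_2$- and $\ell_\infty$-induced norms and in $\mathcal H_2$. For agents with essentially different dynamics, the results known to us concern only $\mathcal H_\infty$ and $\mathcal H_2$. The closest work is that of Khatana, Wang, Voulgaris, Elia and Hovakimyan~\cite{source}. Relaxing an earlier boundedness assumption on the collective map, they proved that selfish control is asymptotically optimal in these two norms when the Youla parameter is $\alpha$-column diagonal dominant with $\alpha=o(\sqrt n)$.

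Together, these results suggest that neither the norm nor the heterogeneity matters much. We show that their combination does. We keep the model of~\cite{source} and measure performance in the $\ell_p$-induced norm. For $\alpha=o(n)$ bounded away from zero, the worst asymptotic ratio of selfish to optimal cost is
\begin{equation}\label{eq:main}
\pi^s_p=\begin{cases}1,&p=1,\\ c_p,&1<p<\infty,\\ 3/2,&p=\infty,\end{cases}
\end{equation}
where $c_p$ is the constant of Franchetti~\cite{franchetti} given in~\eqref{eq:cp}. Since $c_p\to2$ as $p\to1$ and as $p\to\infty$, this ratio is discontinuous at both ends.

We also separate the loss due to selfishness from the loss due to the lack of communication. In the same regime, \emph{communication never improves the asymptotic cost by more than a factor $3/2$}, and it helps some population for every $p\notin\{1,2\}$. We do not determine the exact factor for finite $p\notin\{1,2\}$. In the peak-to-peak case $p=\infty$ the factor $3/2$ is attained, and it persists unless $\alpha=o(1/n)$. Under a further assumption on delays and zeros, we compute the asymptotic peak-to-peak optimum for $\alpha\to\infty$ and approach it by broadcasting one scalar signal.

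\subsection{Notations And Definitions}
Fix $1\le p\le\infty$, let $1/p+1/q=1$, and let $n\ge2$. A real vector signal has norm $\|x\|=(\sum_i\sum_{k\ge0}|x_i(k)|^p)^{1/p}$, with the supremum for $p=\infty$. Systems are causal, linear and time invariant, with $\lambda$-transform $M(\lambda)=\sum_{k\ge0}M_k\lambda^k$. We write $\|M\|$ for the $\ell_p$-induced norm and call $M$ stable if this norm is finite. Thus $p=2$ is the $\mathcal H_\infty$ case and $p=\infty$ is the setting of $\ell_1$ optimal control~\cite{dahleh}.

We use the following standard facts. The norm of $M$ dominates that of $M(0)$ and of each submatrix. A diagonal system has the norm of its largest entry, and a constant matrix has its usual matrix $p$-norm. For scalar $M$,
\begin{equation}\label{eq:scalar}
\sup_{|\lambda|<1}|M(\lambda)|\le\|M\|\le\sum_k|M_k|.
\end{equation}
For $p=1$ and $p=\infty$ the second inequality is an equality, and the norm of a matrix system is $\max_j\sum_i\|M_{ij}\|$ and $\max_i\sum_j\|M_{ij}\|$, respectively.

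Let $\J:=\frac1n\mathbf 1\mathbf 1^\top$ and $\T:=I-\J$, so that $\|\J\|=1$. Let $c_p$ be the norm of $f\mapsto f-\int f$ on $L_p[0,1]$. Then $c_1=c_\infty=2$ and $c_p\le2^{|1-2/p|}$. For $1<p<\infty$, Franchetti~\cite{franchetti} (see also \cite[Sec.~1]{shar}) proved that
\begin{equation}\label{eq:cp}
c_p=\max_{0\le\beta\le1}\frac{(1+\beta^{p-1})^{1/p}(1+\beta^{q-1})^{1/q}}{1+\beta}.
\end{equation}
By the equality case of H\"older's inequality, $c_p=1$ only for $p=2$. Identifying vectors with step functions gives $\|\T\|\le c_p$ and $\|\T\|\to c_p$ as $n\to\infty$.

\begin{definition}[\cite{source}]
Given $\alpha>0$, we call $Q$ $\alpha$-column diagonal dominant when $\sum_{i\ne j}\|Q_{ij}\|\le\alpha\|Q_{jj}\|$ in every column $j$.
\end{definition}

\section{Problem Setup}
Agent $i$ has a scalar disturbance $w_i$, regulated output $z_i$, control $u_i$ and measurement $y_i$. The Youla-Kucera parametrization expresses the maps from $w$ to $z$ and from $w$ to the deviations $e=\T z$ as
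\begin{equation*}
\Phi=H-UQV,\qquad \Psi=\T\Phi .
\end{equation*}
Here $H$, $U$, $V$ are diagonal with stable entries $H_i$, $U_i$, $V_i$, and $Q$ is a stable $n\times n$ system. Decentralized controllers correspond to diagonal $Q$. Every stable triple comes from an agent, for instance $z_i=H_iw_i-U_iu_i$, $y_i=V_iw_i$.

Given $\alpha=\alpha(n)$, let $\mathcal Q^\alpha$ consist of the $\alpha$-column diagonal dominant $Q$ with $\|Q_{ii}\|\le\gamma_i$ for all $i$. A \emph{population} is an infinite sequence $(H_i,U_i,V_i,\gamma_i)$, of which the first $n$ terms are used.

\begin{assumption}\label{as:1}
There are finite constants such that $\|H_i\|\le\gamma_h$, $\|U_i\|\le\gamma_u$, $\|V_i\|\le\gamma_v$ and $0<\gamma_i\le\gamma_Q$ for all $i$.
\end{assumption}

The individual cost of agent $i$ is
\begin{equation}\label{eq:mu}
\mu_i:=\min_{\|Z\|\le\gamma_i}\|H_i-U_iZV_i\|\le\gamma_h .
\end{equation}
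The minimum exists because, under coefficientwise convergence, the ball is compact and the objective is lower semicontinuous. Put $\mu^*:=\max_{i\le n}\mu_i$ and $\bar\mu:=\frac1n\sum_{i\le n}\mu_i$.

A diagonal $Q$ is \emph{selfish} if each $Q_{ii}$ solves~\eqref{eq:mu}. Let $\psi^o$, $\psi^d$ and $\psi^s$ be the infima of $\|\Psi\|$ over all, over diagonal, and over selfish $Q\in\mathcal Q^\alpha$, respectively. Our upper bounds on $\psi^s$ hold for every selfish $Q$, so the way ties are broken plays no role. For a given sequence $\alpha$, the \emph{prices of selfishness and decentralization} are
\begin{equation*}
\pi_p^s:=\sup\,\limsup_{n\to\infty}\frac{\psi^s}{\psi^o},\qquad
\pi_p^d:=\sup\,\limsup_{n\to\infty}\frac{\psi^d}{\psi^o}.
\end{equation*}
The suprema run over all populations that satisfy Assumption~\ref{as:1}, with any constants, and have some $\mu_i>0$.

We begin with a consequence of the column estimate in the proof of \cite[Lemma~1]{source}.

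\begin{lemma}\label{lem:col}
Let Assumption~\ref{as:1} hold and set $\varepsilon_n:=[\gamma_h+(1+\alpha)\gamma_Q\gamma_u\gamma_v]/n$. For every $Q\in\mathcal Q^\alpha$ and every $j$,
\begin{equation*}
\|\Psi_{jj}-\Phi_{jj}\|\le\varepsilon_n,\qquad \|\Psi_{jj}\|\ge\mu_j-\varepsilon_n .
\end{equation*}
Moreover, $\mu^*-\varepsilon_n\le\psi^o\le\psi^d\le\psi^s\le c_p\mu^*$.
\end{lemma}
\begin{proof}
We have $\Phi_{jj}-\Psi_{jj}=\frac1n(H_j-\sum_iU_iQ_{ij}V_j)$, with $\sum_i\|Q_{ij}\|\le(1+\alpha)\gamma_Q$. Also $\|\Phi_{jj}\|\ge\mu_j$ and $\|\Psi\|\ge\|\Psi_{jj}\|$. Finally, a selfish $Q$ has $\|\Psi\|\le\|\T\|\mu^*$.
\end{proof}

In particular, $\liminf\psi^o>0$ when $\alpha=o(n)$ and some $\mu_i>0$, so additive $o(1)$ errors do not affect the prices.

The columns of $\Psi$ sum to zero whatever the controller does. The next lemma shows that this fact alone limits what the off-diagonal entries can achieve. Define
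\begin{equation*}
\kappa_1:=1,\qquad \kappa_p:=\min\{c_p,\ \tfrac32,\ (1+q)^{1/q}\}\quad(p>1).
\end{equation*}
The proof uses a biased version of the familiar extraction of a diagonal by random signs. A related test-function argument for compact operators appears in \cite[Lemma~3.3]{shar}.

\begin{lemma}\label{lem:key}
Let $\Psi$ be a stable $n\times n$ system with $\J\Psi=0$, and let $D$ be its diagonal part. Then $\|\T D\|\le\kappa_p\|\Psi\|$.
\end{lemma}
\begin{proof}
Since $\|D\|\le\|\Psi\|$, we always have $\|\T D\|\le c_p\|\Psi\|$.

\emph{Step 1: $p=1$ and $p=\infty$.} Let $d_j=\|\Psi_{jj}\|$, with maximum $d^*$ and mean $\bar d$. The zero column sums give
\begin{equation}\label{eq:twice}
\textstyle\sum_i\|\Psi_{ij}\|\ge2d_j .
\end{equation}
For $p=1$ it follows that $\|\T D\|\le2d^*\le\|\Psi\|$. For $p=\infty$, the largest row sum is at least the mean column sum, so $\|\Psi\|\ge2\bar d$. Hence $\|\T D\|\le d^*+\bar d\le\frac32\|\Psi\|$.

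\emph{Step 2: a family of bounds.} Let $1<p<\infty$. We claim that for every $\beta>0$, with $\rho:=\beta^{q-1}$,
\begin{equation}\label{eq:family}
\|\T D\|^q\le\frac{\|\T-\beta\J\|^q+\rho}{1+\rho}\,\|\Psi\|^q .
\end{equation}
Set $t=\beta/(1+\beta)$, $a=1/(1+\rho)$ and $b=1-a$. Let $\eta_1,\dots,\eta_n$ be independent, each equal to $a$ with probability $t$ and to $-b$ otherwise, and let $m=\E\eta_1$. Fix $w$ with $\|w\|=1$ and define
\begin{align*}
x^+&=aDw+m(\Psi-D)w,\\
x^-&=-bDw+m(\Psi-D)w .
\end{align*}
Given $\eta_i=a$, the $i$th component of $\Psi\diag(\eta)w$ has conditional mean $x_i^+$. Given $\eta_i=-b$, it has conditional mean $x_i^-$. Applying Jensen's inequality to each component and summing,
\begin{align*}
t\|x^+\|^p+(1-t)\|x^-\|^p&\le\E\|\Psi\diag(\eta)w\|^p\\
&\le(ta^p+(1-t)b^p)\|\Psi\|^p .
\end{align*}
Dividing by $1-t$ and using $\rho^p=\beta\rho$, we get
\begin{equation}\label{eq:jensen}
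\beta\|x^+\|^p+\|x^-\|^p\le\beta(1+\rho)^{1-p}\|\Psi\|^p .
\end{equation}
Next, $x^+-x^-=Dw$ and $tx^++(1-t)x^-=m\Psi w$. The second identity gives $\J x^-=-\beta\J x^+$, and therefore
\begin{equation}\label{eq:identity}
\T Dw=(\T-\beta\J)x^+-x^- .
\end{equation}
By H\"older's inequality, \eqref{eq:jensen} and $q/p=q-1$,
\begin{equation*}
\|\T Dw\|^q\le\Big(\frac{\|\T-\beta\J\|^q}{\rho}+1\Big)\frac{\rho}{1+\rho}\|\Psi\|^q,
\end{equation*}
which proves~\eqref{eq:family}.

\emph{Step 3: $4/3\le p<\infty$.} If $4/3\le p\le2$, then $c_p\le\sqrt2<5^{1/4}\le(1+q)^{1/q}$, so $\kappa_p=c_p$ and we are done. If $p>2$, then $\kappa_p=\min\{c_p,3/2\}$, and we may assume $c_p>3/2$.

Let $\beta$ attain the maximum in~\eqref{eq:cp}. The numerator there is at most $2$ and the value at zero is $1$, so $0<\beta<1/3$. Since $\|\T-\beta\J\|\le c_p+\beta\le c_p(1+\beta)$, we have
\begin{equation*}
\|\T-\beta\J\|^q\le(1+\beta^{p-1})^{q-1}(1+\rho)\le(\tfrac32)^{q-1}(1+\rho).
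\end{equation*}
As $\rho\le1$, the factor in~\eqref{eq:family} is at most $(\frac32)^{q-1}+\frac12\le(\frac32)^q$.

\emph{Step 4: $1<p<4/3$.} Now $q>4$ and $(1+q)^{1/q}<5^{1/4}<3/2$. It suffices to prove $\|\J-\T/q\|\le1$. Indeed, with $\beta=q$ the factor in~\eqref{eq:family} is then at most $(q^q+q^{q-1})/(1+q^{q-1})\le1+q$.

Let $\chi(h)=|1+h|^q-1-qh$. We show that $\chi(-h/q)\le\chi(h)$ for all real $h$. For $h\ge0$ we have $\chi(-h/q)\le\chi(h/q)\le\chi(h)$, because $\chi(0)=\chi'(0)=0$ and $0\le\chi''(-s)\le\chi''(s)$ for $s\ge0$. For $h=-s$ with $0\le s\le3$,
\begin{equation*}
\chi(s/q)\le e^s-1-s\le2s^2\le\tfrac q2s^2\le\chi(-s).
\end{equation*}
The second inequality holds because $(e^s-1-s)/s^2$ increases and $e^3<22$. The last is Bernoulli's inequality for $(1+s^2-2s)^{q/2}$. For $s\ge3$ the claim follows from $1+s/q\le s-1$.

If $\sum_ih_i=0$, summation gives $\sum_i|1-h_i/q|^q\le\sum_i|1+h_i|^q$. By scaling and continuity, $\J-\T/q$ is a contraction in the $q$-norm. Being symmetric, it is also a contraction in the $p$-norm.
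\end{proof}

\begin{theorem}\label{th:dec}
Let Assumption~\ref{as:1} hold. For every $1\le p\le\infty$,
\begin{equation*}
\psi^d\le\kappa_p\psi^o+2\varepsilon_n .
\end{equation*}
If $\alpha=o(n)$, then $\pi_p^d\le\kappa_p\le3/2$ and $\pi_1^s=\pi_1^d=1$.
\end{theorem}
\begin{proof}
Take $Q\in\mathcal Q^\alpha$ and delete its off-diagonal entries. The result lies in $\mathcal Q^\alpha$ and has closed loop $\diag(\Phi_{jj})$. By Lemma~\ref{lem:col}, this is within $\varepsilon_n$ of the diagonal part $D$ of $\Psi$. Its social cost is thus at most $\|\T D\|+2\varepsilon_n$, and Lemma~\ref{lem:key} applies. For $p=1$, a diagonal $Q$ costs $2(1-\frac1n)\max_j\|\Phi_{jj}\|$, so $\psi^s=\psi^d$.
\end{proof}

\subsection{$\ell_p$-Induced Case, $1<p<\infty$}
Lemma~\ref{lem:col} gives $\pi_p^s\le c_p$. This bound turns out to be sharp. In the population below, each agent can accept a slightly larger individual cost and confine its output to frequency bands that the other types do not use. The average output then nearly vanishes, with no communication.

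\begin{theorem}\label{th:selfish}
Let $1<p<\infty$ and $\alpha=o(n)$. Then $\pi_p^s=c_p$.
\end{theorem}
\begin{proof}
Fix an integer $M\ge2$ and consider the filters
\begin{equation*}
F_k(\lambda)=\Big(\frac{1-\lambda^{2^k}}2\Big)^{N},\qquad k=1,\dots,M .
\end{equation*}
The absolute values of the coefficients of $F_k$ sum to $1$. On the unit circle, $|1-\lambda^{2^k}|/2=1$ only if $\lambda^{2^k}=-1$, and this cannot hold for two values of $k$. By compactness, the second largest of these $M$ numbers is bounded away from $1$. We can therefore fix $N$ so that $\sum_k|F_k|^2\le2$ on the circle.

Assign types $k(i)\in\{1,\dots,M\}$ cyclically and let $F=\diag(F_{k(i)})$. For $n\ge M$ each type has at most $2n/M$ agents, so the squared $\mathcal H_\infty$ norm of $\J F$ is
\begin{equation*}
\max_{|\lambda|=1}\frac1n\sum_i|F_{k(i)}(\lambda)|^2\le\frac4M .
\end{equation*}
The $\ell_1$- and $\ell_\infty$-induced norms of $\J F$ are at most $1$. All three bounds hold for complex signals, so the Riesz-Thorin theorem gives
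\begin{equation*}
\|\J F\|\le\zeta_M:=(4/M)^{\min\{1/p,1/q\}} .
\end{equation*}

Now fix $0<a<1$, let $b=(2/(1+a))^N$, and give an agent of type $k$ the factors
\begin{equation*}
H_i=V_i=1,\qquad U_i=a+\lambda^{2^k}.
\end{equation*}
As a polynomial in $\lambda^{2^k}$, the function $1-bF_k$ vanishes at $-a$. Hence $Z_k=(1-bF_k)/(a+\lambda^{2^k})$ is a real polynomial. Set $\gamma_i=\max_k\|Z_k\|$. The admissible choice $Q=\diag(Z_{k(i)})$ gives $\Phi=bF$, so
\begin{equation*}
\psi^o\le\psi^d\le b\|F-\J F\|\le b(1+\zeta_M).
\end{equation*}

On the other hand, every achievable $\Phi_{ii}$ equals $1$ at the zeros of $U_i$, which lie in the open unit disk. By~\eqref{eq:scalar} and the maximum principle, $\|\Phi_{ii}\|\ge1$, with equality only for $\Phi_{ii}\equiv1$. The only selfish controller is therefore $Q=0$, and $\psi^s=\|\T\|\to c_p$. Thus $\pi_p^s\ge c_p/(b(1+\zeta_M))$. Let $a\to1$ and then $M\to\infty$.
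\end{proof}

\begin{remark}
As $p\to1$ we have $\pi_p^s\to2$, whereas $\pi_p^d\le(1+q)^{1/q}\to1$. Near $p=1$, almost all of the loss can thus be removed by designing the local controllers jointly. The populations used above have many types and zeros close to the unit circle. We do not claim that a single population attains $c_p$.
\end{remark}

The next theorem shows that joint design cannot always replace communication.

\begin{theorem}\label{th:comm}
Let $1<p<\infty$, $p\ne2$, $\alpha=o(n)$ and $\liminf\alpha>0$. Then $\pi_p^d>1$.
\end{theorem}
\begin{proof}
Let $\theta=1/M$ for a large integer $M$, and let $0<\delta<\theta\liminf\alpha$. Agents whose index is a multiple of $M$ have $(H_i,U_i,V_i)=(1+\lambda,\delta\lambda,1)$. The others have $(0,1,1)$, and all $\gamma_i=1/\delta$. Let $S$ be the set of agents of the first kind among the first $n$, and let $\theta_n=|S|/n\to\theta$. With $\tau=(\theta/(1-\theta))^{p-1}$, define for $0\le s\le1$
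\begin{equation*}
\Gamma(s)=\sup_f\big\{\E|f-s\E f|^p+(1-s)^p\tau|\E f|^p\big\},
\end{equation*}
where $f$ ranges over finitely valued real random variables on $[0,1]$ with $\E|f|^p=1$.

Choose $Q_{jj}=1/\delta$ for $j\in S$, and
\begin{equation*}
Q_{ij}=-\frac{s-\theta_n}{(1-\theta_n)|S|}\qquad(i\notin S,\ j\in S),
\end{equation*}
with all other entries zero. The off-diagonal column sums are at most $1/\theta_n$, so $Q\in\mathcal Q^\alpha$ for large $n$. The closed loop is static. If $\bar w$ is the mean of $w$ over $S$, then $e_j=w_j-s\bar w$ on $S$ and $e_i=-(1-s)\theta_n\bar w/(1-\theta_n)$ off $S$. Consequently, $\limsup(\psi^o)^p\le\Gamma(s)$.

Every diagonal $Q$ has $\Phi_{jj}(0)=1$ for $j\in S$. On vectors supported in $S$, its feedthrough $\Psi(0)$ is therefore the map just described, with $s=\theta_n$. Approximating the law of $f$ by the empirical law of such a vector on $S$ gives $\liminf(\psi^d)^p\ge\Gamma(\theta)$.

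It remains to find $s$ with $\Gamma(s)<\Gamma(\theta)$ when $\theta$ is small. Write $\varphi(x)=|x|^{p-1}\operatorname{sgn}x$.

\emph{Case $p>2$.} Here $\Gamma(0)\le1+\tau=1+o(\theta)$. Fix $x$ with $2^{1/(p-1)}<x<2$. Let $f$ be the normalized version of a variable equal to $x$ with probability $1/3$ and to $-1$ otherwise. Then $\E f<0<\E\varphi(f)$, and convexity gives
\begin{equation*}
\Gamma(\theta)\ge\E|f-\theta\E f|^p\ge1+p\theta\,|\E f|\,\E\varphi(f).
\end{equation*}
This exceeds $\Gamma(0)$ for small $\theta$.

\emph{Case $1<p<2$.} Here $\theta=o(\tau)$, so $f\equiv1$ gives
\begin{equation*}
\Gamma(\theta)\ge(1-\theta)^p(1+\tau)=1+\tau-o(\tau).
\end{equation*}
To bound $\Gamma(s)$ from above, we may assume by symmetry that $m:=\E f\in[0,1]$. Put $h:=\E\varphi(f)\in[-1,1]$. Integrating the inequality $|\varphi(x)-\varphi(y)|\le2|x-y|^{p-1}$ gives $|x-y|^p\le|x|^p-p\varphi(x)y+2|y|^p$. Hence, for fixed $c>0$ and small $\tau$,
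\begin{equation*}
\Gamma(c\tau)\le1+\tau\sup_f(m^p-pcmh)+2(c\tau)^p .
\end{equation*}

The $L_p$ norm of $(f+1)/2$ is at least $(m+1)/2$. By uniform convexity, $m\to1$ forces $f\to1$ in $L_p$, and then $h\to1$. So there is $m_0\in(0,1)$, depending only on $p$, such that $m\ge m_0$ implies $h\ge1/2$.

Choose $c=(1-m_0^p)/(2p)$. Then $m^p-pcmh$ is at most $1-pc$ when $m\le m_0$, and at most $1-pcm_0/2$ when $m\ge m_0$. Thus $\Gamma(c\tau)\le1+(1-pcm_0/2)\tau+o(\tau)$, which is less than $\Gamma(\theta)$ for small $\theta$.
\end{proof}

\subsection{Peak-to-Peak Case}
Let $p=\infty$. For a diagonal $Q$, row $i$ of $\Psi$ has norm $(1-\frac2n)\|\Phi_{ii}\|+\frac1n\sum_j\|\Phi_{jj}\|$. Selfish control is therefore the best decentralized control, and
\begin{equation}\label{eq:peak}
\psi^s=\psi^d=(1-\tfrac2n)\mu^*+\bar\mu .
\end{equation}
The term $\bar\mu$ is the peak of the average output. It does not decay with $n$, since the disturbances may all push in one direction. The following theorem completes~\eqref{eq:main}.

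\begin{theorem}\label{th:peak}
Let $p=\infty$ and $\alpha=o(n)$. If $\alpha=o(1/n)$, then $\pi_\infty^s=\pi_\infty^d=1$. Otherwise $\pi_\infty^s=\pi_\infty^d=3/2$.
\end{theorem}
\begin{proof}
The norms of all off-diagonal entries of $Q\in\mathcal Q^\alpha$ sum to at most $n\alpha\gamma_Q$. Deleting them changes $\|\Psi\|$ by at most $2n\alpha\gamma_Q\gamma_u\gamma_v$. With~\eqref{eq:peak}, this proves the first claim.

Otherwise, fix $0<\delta<\limsup n\alpha$. Let $(H_1,U_1,V_1)=(2,1,\lambda)$, let $(H_j,U_j,V_j)=(1+\lambda,\delta\lambda,1)$ for $j\ge2$, and let all $\gamma_i=1/\delta$. Then $\mu_1=2$ and $\mu_j=1$ for $j\ge2$, so $\psi^s=3-3/n$.

For $j\ge2$ take $Q_{jj}=1/\delta$ and $Q_{1j}=-1/(n-1)$, with all other entries zero. This $Q$ is admissible whenever $(n-1)\alpha\ge\delta$, which holds for infinitely many $n$. If $\bar w$ is the mean of $w_2,\dots,w_n$, then $z_1=2w_1+\bar w$ and $z_j=w_j$. Hence
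\begin{equation*}
e_1=2(1-\tfrac1n)w_1,\qquad e_j=w_j-\bar w-\tfrac2nw_1 .
\end{equation*}
The row norms are $2-\frac2n$ and $2-\frac2{n-1}+\frac2n$, both below $2$. Both prices are thus at least $3/2$. Theorem~\ref{th:dec} and~\eqref{eq:peak} give the reverse inequality.
\end{proof}

This example rests on one exceptional agent, but the failure of selfish control is much more common. We now compute the optimum for a class of populations.

\begin{assumption}\label{as:2}
We have $\inf_i\gamma_i>0$. There are integers $r,s\ge0$ and a finite set $\mathcal B$ of pairwise coprime nonconstant real polynomials such that
\begin{equation*}
U_i=\lambda^rB_i\tilde U_i,\qquad V_i=\lambda^s\tilde V_i,\qquad B_i\in\mathcal B\cup\{1\},
\end{equation*}
where $\tilde U_i$ and $\tilde V_i$ are stable with uniformly bounded stable inverses. Moreover, $\mu_i=\mu_j$ whenever $B_i=B_j\ne1$.
\end{assumption}

Apart from the common delays, this allows arbitrary uniformly minimum phase agents. It also allows finitely many further types of agents whose control channels have nonminimum phase zeros, provided that no two types share such a zero.

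Let $\hat H_j$ consist of the terms of $H_j$ of degree less than $r+s$. No controller can affect these terms. Put $\bar\nu:=\frac1n\sum_j\|\hat H_j\|$, so that $\bar\nu\le\bar\mu$.

\begin{theorem}\label{th:exact}
Let $p=\infty$, let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\alpha\to\infty$ with $\alpha=o(n)$. Then
\begin{align*}
\psi^o&=\max\{\mu^*+\bar\nu,\ 2\bar\mu\}+o(1),\\
\psi^s-\psi^o&=\min\{\bar\mu-\bar\nu,\ \mu^*-\bar\mu\}+o(1).
\end{align*}
\end{theorem}
\begin{proof}
The second formula follows from the first and~\eqref{eq:peak}. Let $L=\max\{\mu^*+\bar\nu,2\bar\mu\}$, and note that $L\le2\gamma_h$.

\emph{Lower bound.} Let $Q\in\mathcal Q^\alpha$. Averaging~\eqref{eq:twice} over $j$ and using Lemma~\ref{lem:col} gives $\|\Psi\|\ge2\bar\mu-2\varepsilon_n$. For $j\ne i$, the terms of $\Psi_{ij}$ of degree less than $r+s$ form $-\hat H_j/n$. Row $i$ therefore has norm at least $\mu_i-\varepsilon_n+\bar\nu-\gamma_h/n$. Hence $\psi^o\ge L-2\varepsilon_n$.

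\emph{Upper bound.} Fix $0<\delta<\inf_i\gamma_i$. For those $n$ with $\bar\mu-\bar\nu\le\delta$, equation~\eqref{eq:peak} gives $\psi^o\le L+\delta$. For the other $n$, define
\begin{equation*}
g_i=\frac{L-\bar\nu-\mu_i}{L-\bar\nu-\bar\mu}.
\end{equation*}
The denominator is at least $\bar\mu-\bar\nu>\delta$. Thus $0\le g_i\le2\gamma_h/\delta$, the $g_i$ have mean $1$, and
\begin{equation}\label{eq:fill}
\mu_i+\bar\nu+g_i(\bar\mu-\bar\nu)\le L .
\end{equation}

Let $Z=\diag(Z_j)$ be selfish and write
\begin{equation*}
\Phi_j^s:=H_j-U_jZ_jV_j=\hat H_j+\lambda^{r+s}R_j .
\end{equation*}
Then $\|R_j\|=\mu_j-\|\hat H_j\|$.

By the Chinese remainder theorem, fix real polynomials $E_B$, $B\in\mathcal B$, with $E_B\equiv1$ modulo $B$ and $E_B\equiv0$ modulo the other members of $\mathcal B$. Let $g_B$ be the common value of $g_i$ among the agents with $B_i=B$, or zero if there are none. Put $A=\sum_Bg_BE_B$. Each $(A-g_i)/B_i$ is then a polynomial. It is a linear combination of finitely many fixed polynomials, with coefficients bounded by $2\gamma_h/\delta$. Therefore
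\begin{equation}\label{eq:delta}
\Delta_{ij}:=-\frac1n\,\tilde U_i^{-1}\,\frac{A-g_i}{B_i}\,R_j\tilde V_j^{-1}
\end{equation}
is stable and satisfies $\|\Delta_{ij}\|\le C/n$, where $C$ depends on $\delta$ but not on $n$.

For $Q=Z+\Delta$, with $I_{ij}$ denoting the entries of the identity,
\begin{equation*}
\Phi_{ij}=I_{ij}\Phi_j^s+\tfrac1n(A-g_i)\lambda^{r+s}R_j .
\end{equation*}
The mean of column $j$ is $\frac1n(\hat H_j+A\lambda^{r+s}R_j)$. The polynomial $A$ therefore cancels from the deviations:
\begin{equation*}
\Psi_{ij}=I_{ij}\Phi_j^s-\tfrac1n(\hat H_j+g_i\lambda^{r+s}R_j).
\end{equation*}
By~\eqref{eq:fill}, every row has norm at most $L$.

To make $Q$ admissible, reset $Q_{jj}$ to $Z_j$ if $\|Z_j\|\ge\delta$, and to the constant $\delta$ otherwise. This changes $\|\Psi\|$ by at most $2\gamma_u\gamma_v(2\delta+C/n)$. Now $\delta\le\|Q_{jj}\|\le\gamma_j$, and the off-diagonal column sums are at most $C$. So $Q\in\mathcal Q^\alpha$ once $\alpha\ge C/\delta$. Let $n\to\infty$ and then $\delta\to0$.
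\end{proof}

\begin{remark}
The correction~\eqref{eq:delta} has rank one. Each agent filters the local signal $V_jw_j$ that drives the Youla parameter, and only the average of the filtered signals is broadcast. Coordination through a single average is known to be optimal in an $\mathcal H_2$ problem for homogeneous agents~\cite{madjidian}. Here the weights $g_i$ move the controllable part of the mean field onto the agents with low individual cost.
\end{remark}

\section{2-Block Problems}
We now add the Youla parameter to the cost, as in \cite[Sec.~III]{source}. Write $[X;Y]$ for $X$ stacked over $Y$. In this section the social cost is $\|[\Psi;Q]\|$, and the objective in~\eqref{eq:mu} is $\|[H_i-U_iZV_i;Z]\|$. The quantities $\mu_i$, $\psi^o$, $\psi^d$, $\psi^s$ and the two prices are redefined accordingly.

\begin{theorem}\label{th:2block}
Let $\alpha=o(n)$. In the 2-block problem, $\pi_p^s=c_p$ for $1<p<\infty$, and $\pi_p^d\le\kappa_p$ for $1\le p\le\infty$. If also $\liminf\alpha>0$, then $\pi_\infty^d=3/2$, and $\pi_p^d=1$ if and only if $p\in\{1,2\}$.
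\end{theorem}
\begin{proof}
The first estimate of Lemma~\ref{lem:col} gives $\|[\Psi_{jj};Q_{jj}]\|\ge\mu_j-\varepsilon_n$. A selfish controller costs at most $\|\diag(\T,I)\|\mu^*\le c_p\mu^*$. Hence $\pi_p^s\le c_p$.

Let $D$ and $Q^d$ be the diagonal parts of $\Psi$ and $Q$. As in Theorem~\ref{th:dec}, the bound $\pi_p^d\le\kappa_p$ follows once we show
\begin{equation*}
\|[\T D;Q^d]\|\le\kappa_p\|[\Psi;Q]\| .
\end{equation*}
This holds with the constant $c_p$, since $\|[D;Q^d]\|=\max_j\|[\Psi_{jj};Q_{jj}]\|$. For $p=1$, column $j$ on the left has norm at most $2\|\Psi_{jj}\|+\|Q_{jj}\|$, and~\eqref{eq:twice} applies. For $p=\infty$, the norm is the larger of the two block norms, and Lemma~\ref{lem:key} applies.

For $1<p<\infty$, define $x^\pm$ as in Lemma~\ref{lem:key}, with $[\Psi;Q]$ and $[D;Q^d]$ in place of $\Psi$ and $D$. Inequality~\eqref{eq:jensen} holds with the same proof, and~\eqref{eq:identity} becomes
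\begin{equation*}
[\T D;Q^d]w=\diag(\T-\beta\J,I)x^+-x^- .
\end{equation*}
Thus the analogue of~\eqref{eq:family} holds with $\max\{\|\T-\beta\J\|,1\}$ in place of $\|\T-\beta\J\|$. The bounds on this norm used in Steps 3 and 4 were $c_p(1+\beta)$ and $q$. Both are at least $1$, so those steps are unchanged.

For the lower bounds, take the populations of Theorems~\ref{th:selfish}, \ref{th:comm} and~\ref{th:peak}. The parameters $Q$ constructed there have norms bounded uniformly in $n$. Multiply every $U_i$ by $\Lambda$, and divide every $\gamma_i$ and $Q$ by $\Lambda$. This preserves admissibility and the achievable maps $\Psi$, so the earlier lower bounds on $\|\Psi\|$ remain valid. The second block adds only $O(1/\Lambda)$ to the cost of the constructed controllers. In the population of Theorem~\ref{th:selfish}, $Q=0$ is still the only selfish controller. Letting $\Lambda\to\infty$ recovers the earlier ratios.
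\end{proof}

\section{Case Study}
We illustrate the peak-to-peak results on a disturbance rejection problem that can be solved by hand. Let $n$ be even and
\begin{equation*}
y_i=z_i=Ww_i+P_iu_i,\qquad W=\frac1{1-0.8\lambda}.
\end{equation*}
Odd agents have $P_i=\lambda$. Even agents have the nonminimum phase plant $P_i=\lambda(\lambda-0.75)$. Then $H_i=V_i=W$ and $U_i=P_i$. We take $\gamma_i=2$ and $\alpha=2.25$.

Every closed loop has $\Phi_{ii}(0)=1$. An odd agent attains $\Phi_{ii}=1$ with $Q_{ii}=0.8$. An even agent must also satisfy $\Phi_{ii}(0.75)=W(0.75)=2.5$, so $\|\Phi_{ii}\|\ge1+1.5/0.75=3$. It attains this bound with $Q_{ii}=1.6$, which gives $\Phi_{ii}=1+2\lambda$. Hence $\mu^*=3$, $\bar\mu=2$ and $\bar\nu=1$. By~\eqref{eq:peak}, the best decentralized cost is $5-6/n$.

Keep this diagonal and add $Q_{ij}=\frac4n(1-0.8\lambda)$ for odd $i$ and even $j$. The off-diagonal norms in each even column sum to $3.6=2.25\times1.6$, so $Q\in\mathcal Q^\alpha$. The new entries give $\Phi_{ij}=-4\lambda/n$, and they cancel the terms $2\lambda$ in the average output. Thus $\Psi=\Phi-\J$, and every row of $\Psi$ has norm $4-2/n$. Table~\ref{tab:1} lists the values of the two formulas.

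\begin{table}[h]
\centering
\caption{Peak-to-peak social cost as the population grows.}
\label{tab:1}
\begin{tabular}{c|c|c}
\hline
$n$ & Best diagonal $Q$ & One broadcast signal\\
\hline
30 & 4.800 & 3.933\\
60 & 4.900 & 3.967\\
120 & 4.950 & 3.983\\
600 & 4.990 & 3.997\\
$\infty$ & 5 & 4\\
\hline
\end{tabular}
\end{table}

Since $\psi^o\ge2\bar\mu-2\varepsilon_n\to4$, the second controller is asymptotically optimal. In this example a constant $\alpha$ already yields the value in Theorem~\ref{th:exact}. For the same agents and the same $\alpha$, communication brings no asymptotic gain in $\mathcal H_\infty$, by \cite[Theorem~1]{source}.

\section{Concluding Remarks}
We determined the price of selfishness in every $\ell_p$-induced norm for nonidentical agents with uniformly bounded factors, under column diagonal dominance with $\alpha=o(n)$. When $\alpha$ is bounded away from zero, selfish control is asymptotically optimal for all populations exactly when $p=1$ or $p=2$. The same is true of decentralized control in general. The asymptotic gain from communication is at most a factor $3/2$, which is attained in the peak-to-peak norm. For the remaining finite $p$ we have shown only that $1<\pi_p^d\le\kappa_p$, and the exact value is open.

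\end{document}
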